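# A doubly exponential lower bound for zero finding by subdivision with random test points

Claude

*Autonomous unpublished manuscript*

We study the subdivision method of Dellnitz, Schütze and Sertl, which locates zeros by applying damped Newton maps to test points in successively refined boxes. Let $g$ be a complex polynomial with at least $s+2$ distinct zeros, let the search box contain a sufficiently large disc around them, and let any $s$ step sizes in $(0,1]$ be used in any order. We prove that with $m$ random test points per box the method retains, with high probability, at least half of all boxes for $e^{cm}$ subdivision steps, where $c>0$ is independent of $m$. The number of boxes thus becomes doubly exponential in the number of test points. The same bound holds for the adaptive version of the method, with Armijo step halving, on generic cubics. It follows from a general theorem on non-invertible maps under which every point has $D_1,\dots,D_s$ suitably regular preimages, with $\sum 1/D_l<1$. In this theorem the order of the depth and the threshold $1$ are both optimal.

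*Keywords:* Newton's method, subdivision algorithm, random test points, lower bounds

## 1. Introduction

A global method for the equation $g(x)=0$ has to decide which parts of a given box $Q\subset\mathbb R^n$ may be ignored. Dellnitz, Schütze & Sertl (2002), cited below as DSS, base this decision on the dynamics of Newton's method. They bisect the current boxes, apply a damped Newton map to some test points in each of them, and discard the boxes which are not hit. Their Algorithms A and B switch between two step sizes, and their adaptive algorithm uses the Armijo rule. Since a box containing a zero may be missed, it is natural to add test points when more reliability is needed.

The available theory says little about the effect of doing so. The convergence proofs in DSS and in Dellnitz & Hohmann (1997) concern exact images of boxes under diffeomorphisms. Newton maps are usually not invertible, but DSS (Remark 3.2) expect neighbourhoods of their singular points to disappear quickly. Junge (2000) replaces sampling by rigorous enclosures, and Rieger (2017) proves convergence of such schemes for homeomorphisms. Lower bounds are known for subdivision with interval tests on nearly degenerate inputs (Burr *et al.*, 2020) and for the sampling of reachable sets (Liu *et al.*, 2026). For individual Newton orbits of complex polynomials there are strong positive results, based on special initial points (Hubbard *et al.*, 2001) or on random complex step sizes (Sumi, 2021). We know of no earlier lower bound on the number of boxes in terms of the number of test points.

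In this paper we show that additional test points can be extremely expensive, even for a fixed function with well separated simple zeros. Suppose that $m$ random test points per box are used. We prove that, for some $c>0$ independent of $m$,

$$\mathbb P\big(\text{at least }2^{k-1}\text{ of the }2^k\text{ boxes are retained at every depth }k\le e^{cm}\big)\ \ge\ 1-2e^{-cm} \tag{1.1}$$

in each of the following situations:

(a) $g$ is any complex polynomial with at least $s+2$ distinct zeros, $Q$ is large enough, and any $s$ step sizes in $(0,1]$ are used (Theorem 3.2).

(b) Fewer than $2^n$ step sizes in $(0,1]$ are used, $Q=[-5,5]^n$, and $g$ belongs to a certain $C^2$-open set depending on them (Example 3.3(b)).

(c) $g$ is a generic complex cubic with its critical points inside $Q$, and the adaptive algorithm is used with step halving (Theorem 4.1).

In particular, all three algorithms of DSS satisfy (1.1) on Example 3.1(b) of that paper. In these situations the exact algorithm never discards a box, so all progress originates in sampling errors.

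A union bound shows that no such error occurs during a number of steps proportional to $m$. Later there are exponentially many poorly sampled boxes, and each hole in the covering may produce larger holes. The main task is to show that this avalanche does not start. To this end we trace the cause of a removal backwards along a random walk. The weight function in Lemma 2.7 adapts an idea of Miller (2012) for avoiding forbidden words. Randomly forbidden words of a single length were studied by McGoff (2012).

In Section 2 we prove the general result (Theorem 2.8) and show that it is sharp in two respects. Section 3 treats fixed step sizes and Section 4 the adaptive algorithm. In Section 5 we compare the cost of reliability with that of Newton's method started at random points.

## 2. The subdivision algorithm with random test points

### 2.1 *The algorithm*

Let $Q\subset\mathbb R^n$ be a closed box and let $\mu$ be Lebesgue measure restricted to $Q$, normalized by $\mu(Q)=1$. Bisecting $k$ times, cyclically in the coordinates, gives a partition of $Q$ into $2^k$ congruent boxes of *level* $k$. Common faces are assigned so that these partitions are nested. We write $\delta_k$ for the diameter of a box of level $k$ and $x_B$ for the centre of a box $B$.

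Every box of level $k$ carries $m_k\ge1$ uniformly distributed *test points*. All test points are independent, and we regard them as drawn in advance.

Let $f_1,\dots,f_s$ be Borel maps from subsets of $\mathbb R^n$ to $\mathbb R^n$. Starting from $\mathcal B_0=\{Q\}$, let $\hat{\mathcal B}_k$ consist of the halves of the boxes in $\mathcal B_{k-1}$, and put

$$\mathcal B_k=\{B\in\hat{\mathcal B}_k:\ f_{u_k}(z)\in B\text{ for a test point }z\text{ of some box in }\hat{\mathcal B}_k\}.$$

Test points at which the map is undefined are ignored. The index $u_k\in\{1,\dots,s\}$ may depend in any measurable way on the preceding steps, as it does in Algorithm B.

The boxes in $\hat{\mathcal B}_k\setminus\mathcal B_k$ are said to be *removed* in step $k$. Let $Q_k$ be the union of $\mathcal B_k$ and let $Q_\infty=\bigcap_kQ_k$. Then $Q\setminus Q_\infty$ is the disjoint union of the removed boxes. In the *exact* algorithm every point of a box serves as a test point.

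### 2.2 *Covering families*

Suppose that for each $x\in Q$ and each $l$ we are given a list $Y_l(x)$ of $D_l\ge1$ points of $Q\cap f_l^{-1}(x)$, possibly with repetitions.

A *$\delta$-chain* with word $\omega=(l_1,\dots,l_t)$ consists of points $x_0,\dots,x_t\in Q$ and entries $y_i$ of $Y_{l_i}(x_{i-1})$ such that $|x_i-y_i|\le\delta$ for $1\le i\le t$. It is thus an approximate backward orbit of length $t$. We write $f_\omega=f_{l_1}\circ\dots\circ f_{l_t}$.

**DEFINITION 2.1** The maps form a *covering family* with multiplicities $D_1,\dots,D_s$ if there are such lists, a constant $L\ge2$ and finite sets $V_1\subset V_2\subset\dots\subset\mathbb R^n$ with $|V_t|\le L^t$ for which the following holds. Put $\Delta_t(x)=\min\{1,\operatorname{dist}(x,V_t)\}$, with $\Delta_t=1$ if $V_t$ is empty.

(H1) If $y\in Y_l(x)$ and $|z-y|\le1/L$, then $f_l(z)$ is defined and $|f_l(z)-x|\le L|z-y|$.

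(H2) Entries in different positions of $Y_l(x)$ are at distance at least $\Delta_1(x)^{1/2}/L$.

(H3) If $x\in Q$, $\Delta_t(x)>0$ and $\delta>0$, then the end points of all $\delta$-chains of length $t$ with $|x_0-x|\le\delta$ can be covered by at most $(L^t/\Delta_t(x))^n$ balls of radius $\delta$.

For a covering family we set

$$\vartheta=\frac1{D_1}+\dots+\frac1{D_s}.$$

All the conditions remain true when $L$ is increased. The sets $V_t$ accommodate critical values, and in the simplest case they are not needed. Call $y$ a *regular preimage* of $f(y)$ if $y\in\operatorname{int}Q$ and $f$ is a $C^1$ diffeomorphism near $y$.

**LEMMA 2.2** If every $x\in Q$ has at least $D_l$ regular preimages under $f_l$ for each $l$, then the maps form a covering family with these multiplicities.

*Proof.* Cover $Q$ by finitely many closed balls such that, near each ball, each $f_l$ has $D_l$ regular inverse branches with disjoint images. Define $Y_l(x)$ by the branches of the first ball containing $x$, and let $V_t=\emptyset$. Compactness gives (H1) and (H2).

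There are finitely many branches and they are Lipschitz. Hence, if $x_{i-1}$ ranges over a ball of radius $\delta$, the next point of a $\delta$-chain ranges over a set covered by a bounded number of such balls. Induction gives (H3). □

The proof uses the maps only near a compact set on which they are local diffeomorphisms. By the inverse function theorem, the hypothesis persists under perturbations which are $C^1$-small near this set.

From now on we fix a covering family and put $M=2L$.

**LEMMA 2.3** Consider a $\delta$-chain of length $t$ with $M^t\delta\le1$, and let $|z-x_t|\le\delta$. Then the points $z_t=z$ and $z_{i-1}=f_{l_i}(z_i)$ are defined, and

$$|f_\omega(z)-x_0|\le M^t\delta,\qquad |z_i-y_i|\le M^t\delta/L\quad(1\le i\le t).$$

*Proof.* If $|z_i-x_i|\le M^{t-i}\delta$, then $|z_i-y_i|\le2M^{t-i}\delta=M^{t-i+1}\delta/L\le1/L$. By (H1), $|z_{i-1}-x_{i-1}|\le M^{t-i+1}\delta$. The claim follows by downward induction. □

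The boxes have bounded aspect ratios. We can therefore fix an integer $r$ such that, for every box $B$ of any level $k$, we have $\delta_k/r\le1/L$ and the closed ball of radius $L\delta_k/r$ about $x_B$ lies in $B$.

Cut each box into $r^n$ congruent cells of diameter $\delta_k/r$. Call the box *sparse* if one of its cells contains none of its test points. Different boxes are sparse independently, and at level $k$ the probability is at most

$$\varepsilon_k=r^n\exp(-m_k/r^n).$$

**LEMMA 2.4** If $B$ is removed in step $k$, then each $y\in Y_{u_k}(x_B)$ lies in a box removed before step $k$ or in a sparse box of level $k$.

*Proof.* Otherwise the box of level $k$ containing $y$ belongs to $\hat{\mathcal B}_k$ and has a test point $z$ with $|z-y|\le\delta_k/r$. Then $f_{u_k}(z)\in B$ by (H1). □

Thus nothing is removed before the first sparse box appears. By the same argument, *for a covering family the exact algorithm never removes a box, and neither does the algorithm with a fixed grid of test points that meets every cell.*

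### 2.3 *Survival of the boxes*

Assume that $\vartheta<1$ and let $0<\eta\le1/2$. We shall show that the expected total loss of volume is at most $\eta$, provided that

$$m_j\ge C\log(j/\eta)\quad\text{for all }j\ge1. \tag{2.1}$$

We first fix the constants, none of which depends on $\eta$. Choose $C_0$ such that $\delta_j^n\le C_02^{-j}$, a ball of radius $\delta_j$ meets at most $C_0$ boxes of level $j$, and a ball of any radius $2\delta$ has measure at most $C_0\delta^n$. Choose a positive integer $b$ with $L\vartheta^b\le\vartheta$, and put

$$\gamma=\vartheta^{-1/(2b)}>1,\qquad \Gamma=(2sM^n)^b,\qquad K=\max\{9M^{2b},\,2L\Gamma\}.$$

With a constant $a>0$ to be chosen, define

$$t_j=\lceil a\log(j/\eta)\rceil,\qquad \tau_j=bt_j,\qquad \rho_j=K^{-t_j},\qquad W_j=C_0(LK)^{nt_j}.$$

The choice of $K$ gives

$$2M^{\tau_j}\rho_j<\rho_j^{1/2}<1,\qquad (\Gamma L)^{t_j}\rho_j^n\le2^{-t_j}. \tag{2.2}$$

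For $p\ge3$ we have $\sum_{j\ge1}j(\eta/j)^p\le2^{2-p}\eta$. Hence we can take $a$ so large that

$$\sum_j(j+1)\vartheta^{t_j/2}\le\gamma-1,\qquad C_0\sum_j2^{-t_j}\le\eta/3. \tag{2.3}$$

Next, $\rho_j$ is bounded below by a fixed power of $\eta/j$, whereas $\delta_j$ decays exponentially. So there is an $A>0$ such that

$$\delta_j\le\rho_j\quad\text{for all }j\ge k_0:=A\log(1/\eta). \tag{2.4}$$

Finally, $W_j$ and $\Gamma^{t_j}$ are bounded by fixed powers of $j/\eta\ge2$, and so is $2^j$ for $j<k_0$. By (2.1), $\varepsilon_j\le r^n(\eta/j)^{C/r^n}$. We can therefore take $C$ so large that

$$\sum_{j<k_0}2^j\varepsilon_j+\sum_j2W_j\varepsilon_j\le\eta/3,\qquad C_0^2\sum_j\Gamma^{t_j}\varepsilon_j\le\eta/3. \tag{2.5}$$

The proof has three parts. The first says that only a few sparse boxes are within reach of any point that is not close to $V_{t_j}$.

**LEMMA 2.5** There is an event $G$ of probability at least $1-\eta/3$ on which the following holds.

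(i) No box of level less than $k_0$ is sparse.

(ii) If $j\ge k_0$, $x\in Q$ and $\Delta_{t_j}(x)>\rho_j$, then fewer than $j$ sparse boxes of level $j$ contain the end point of a $\delta_j$-chain of length $t_j$ starting at $x$.

*Proof.* Property (i) fails with probability at most $\sum_{j<k_0}2^j\varepsilon_j$.

Consider a box of level $j$ which contains a point with $\Delta_{t_j}>\rho_j$. By (H3) applied at this point, all $\delta_j$-chains of length $t_j$ starting in the box end in a deterministic family of at most $W_j$ boxes of level $j$. The probability that at least $j$ of these are sparse is at most $(W_j\varepsilon_j)^j$. Summing over the $2^j$ starting boxes gives $(2W_j\varepsilon_j)^j\le2W_j\varepsilon_j$. Now use (2.5). □

Fix an outcome in $G$. A box is called a *state* if it is removed or sparse. By Lemmas 2.4 and 2.5(i), every state has level at least $k_0$. For $j\ge k_0$, a state $B$ is an *obstacle of type $j$* if

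(α) $B$ is sparse and has level $j$, or

(β) $B$ has level at least $j$ and $\Delta_{t_j}(x_B)\le\rho_j$.

We define a random walk $B_0,B_1,\dots$ on the states which stops at the first obstacle. A state $B$ which is not an obstacle was removed, say in step $k$. Choose one of the $D_{u_k}$ entries $y$ of $Y_{u_k}(x_B)$ uniformly at random. If $y$ lies in a box removed before step $k$, move to that box. Otherwise move to the box of level $k$ containing $y$, which is sparse by Lemma 2.4.

The level never increases, and each move either lowers it or reaches an obstacle. So the walk stops at a finite time $\sigma$. Let $J$ be the least type of $B_\sigma$. We write $P_B$ and $E_B$ for probability and expectation with respect to the walk started at $B$. As long as the levels are at least $j$, the centres of the visited boxes form a $\delta_j$-chain.

The second part is the only place where the value of $\vartheta$ is tied to the maps.

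**LEMMA 2.6** For every state $B$ and every $j\ge k_0$,

$$P_B(\sigma=\tau_j,\ J=j)\le(j+1)\vartheta^{t_j}.$$

*Proof.* We claim that for every state $B$, every $z\in\mathbb R^n$ and $1\le i\le\tau_j$,

$$P_B\big(\sigma\ge i,\ \operatorname{level}(B_i)\ge j,\ |x_{B_i}-z|\le\rho_j\big)\le\vartheta^i. \tag{2.6}$$

A path of $i$ moves is specified by the list positions that are chosen. If its word is $(l_1,\dots,l_i)$, its probability is $(D_{l_1}\cdots D_{l_i})^{-1}$. The sum of these numbers over all words is $\vartheta^i$. It therefore suffices to show that the event in (2.6) contains at most one path with a given word.

Suppose that it contains two, and that they first differ in move $\nu$. They then choose entries $y_\nu,y_\nu'$ in different positions of the list of the same box $B_{\nu-1}$. This box has level at least $j$ and is not an obstacle, so $\Delta_1\ge\Delta_{t_j}>\rho_j$ at its centre. By (H2),

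$$|y_\nu-y'_\nu|\ge\rho_j^{1/2}/L.$$

On the other hand, by (2.4) both paths give $\rho_j$-chains with the same word which end within $\rho_j$ of $z$. Lemma 2.3 places $y_\nu$ and $y'_\nu$ within $M^{\tau_j}\rho_j/L$ of the same point $z_\nu$. This contradicts (2.2) and proves (2.6).

Applying (2.6) to the points of $V_{t_j}$, we see that the probability of stopping at time $\tau_j$ in a box satisfying (β) is at most $L^{t_j}\vartheta^{bt_j}\le\vartheta^{t_j}$.

For (α), condition on $B'=B_{\tau_j-t_j}$. We need only consider the case where $B'$ has level at least $j$ and is not an obstacle, so that $\Delta_{t_j}(x_{B'})>\rho_j$. By Lemma 2.5(ii), fewer than $j$ sparse boxes of level $j$ can be reached from $B'$ in exactly $t_j$ moves. By (2.6), each is reached with probability at most $\vartheta^{t_j}$. □

The third part turns this estimate into a statement about every removed box: each has a *short* path to an obstacle.

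**LEMMA 2.7** For every state $B$ we have $P_B(\sigma<\tau_J)>0$.

*Proof.* Put $\Phi(B)=E_B[\gamma^\sigma\mathbf 1_{\{\sigma<\tau_J\}}]$. We show by induction on the level that $\Phi\ge1$. For an obstacle, $\sigma=0$ and $\Phi=1$.

If $B$ is not an obstacle, each of its successors is an obstacle or has smaller level. The induction hypothesis and the Markov property give

$$1\le E_B\Phi(B_1)=E_B\big[\gamma^{\sigma-1}\mathbf 1_{\{\sigma\le\tau_J\}}\big]=\frac1\gamma\Big(\Phi(B)+\sum_{j\ge k_0}\gamma^{\tau_j}P_B(\sigma=\tau_j,\,J=j)\Big).$$

Since $\gamma^{\tau_j}=\vartheta^{-t_j/2}$, Lemma 2.6 and (2.3) bound the last sum by $\gamma-1$. Hence $\Phi(B)\ge1$. □

We can now prove the main result.

**THEOREM 2.8** For every covering family with $\vartheta<1$ there are constants $C,c>0$ such that the following holds for every rule of choosing the indices $u_k$.

(a) If $0<\eta\le1/2$ and $m_k\ge C\log(k/\eta)$ for all $k$, then $\mathbb E\,\mu(Q\setminus Q_\infty)\le\eta$.

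(b) If $m_k=m$ for all $k$, then (1.1) holds.

*Proof.* (a) Consider an outcome in $G$ and a removed box $B$. By Lemma 2.7 there are a $j\ge k_0$ and a path of fewer than $\tau_j$ moves from $B$ to an obstacle $B'$ of type $j$. Let $\omega$ be its word, which may be empty.

In case (α) put $z=x_{B'}$ and $\delta=\delta_j$. In case (β) choose $z\in V_{t_j}$ within $\rho_j$ of $x_{B'}$ and put $\delta=\rho_j$. In both cases $\operatorname{diam}B\le\delta$, and Lemma 2.3 shows that $B$ lies in the ball of radius $2M^{\tau_j}\delta$ about $f_\omega(z)$.

There are at most $(2s)^{\tau_j}$ words of length less than $\tau_j$. If $S_j$ denotes the number of sparse boxes of level $j$, we obtain on $G$

$$\mu(Q\setminus Q_\infty)\le C_0\sum_{j\ge k_0}\Gamma^{t_j}\big(L^{t_j}\rho_j^n+C_02^{-j}S_j\big).$$

Since $\mathbb ES_j\le2^j\varepsilon_j$, the right-hand side has expectation at most $2\eta/3$ by (2.2), (2.3) and (2.5). The complement of $G$ contributes at most $\eta/3$.

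(b) Put $c=1/(2C)$ and $\eta=e^{-cm}$. If $\eta>1/2$ there is nothing to prove. Otherwise $m\ge C\log(k/\eta)$ for all $k\le T:=\lfloor e^{cm}\rfloor$. Increasing $m_k$ for $k>T$ does not affect $Q_T$, so (a) gives $\mathbb E\,\mu(Q\setminus Q_T)\le\eta$.

By Markov's inequality, $\mu(Q_T)\ge1/2$ with probability at least $1-2\eta$. In that case $|\mathcal B_k|=2^k\mu(Q_k)\ge2^{k-1}$ for all $k\le T$. □

**REMARK 2.9** Boxes of a small diameter $\delta$ are reached at a depth of order $\log(1/\delta)$. Thus, once $m$ exceeds a constant multiple of $\log\log(1/\delta)$, the algorithm needs with high probability on the order of $\delta^{-n}$ boxes to reach this resolution. This is the cost of a full grid.

### 2.4 *Sharpness*

We first show that the logarithm in Theorem 2.8(a) and the exponential depth in (b) have the right order whenever each map sends a part of $Q$ outside $Q$.

**PROPOSITION 2.10** Suppose that $\mu(f_l^{-1}(Q))\le1-2\beta$ for all $l$, where $\beta>0$. Then for every $T$,

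$$\mathbb P\big(\mu(Q_T)\ge1-\beta\big)\ \sum_{k=1}^T\beta^{m_k}\le1.$$

*Proof.* Condition on the first $k-1$ steps and suppose that $\mu(Q_{k-1})\ge1-\beta$. For $B\in\hat{\mathcal B}_k$ put

$$p_B=\max\{0,\,1-2^k\mu(f_{u_k}^{-1}(B))\},$$

and put $p_B=0$ for the other boxes of level $k$. If one test point is taken from each box, then by a union bound none is mapped into $B$ with probability at least $p_B$. So $B$ is removed with probability at least $p_B^{m_k}$. Moreover,

$$2^{-k}\sum_Bp_B\ge\mu(Q_{k-1})-(1-2\beta)\ge\beta .$$

By Jensen's inequality the conditional expected loss of volume in step $k$ is at least $\beta^{m_k}$. The event $\mu(Q_T)\ge1-\beta$ implies our assumption for all $k\le T$, and the total loss is at most $1$. □

For example, if $m_k\le\log k/\log(1/\beta)$ for all large $k$, then $\mu(Q_\infty)<1-\beta$ almost surely. If $m_k=m$, then a fraction $\beta$ of the volume has been lost at depth $\lceil\beta^{-2m}\rceil$ with probability at least $1-\beta^m$. In the proof of Theorem 2.8(b), by contrast, the expected loss at depth $\lfloor e^{cm}\rfloor$ is at most $e^{-cm}$.

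Next we show that at $\vartheta=1$ the avalanche can occur.

**EXAMPLE 2.11** Let $Q=[-1,1]$, $f_1(x)=4|x|-2$ and $f_2=-f_1$, and use the two maps alternately. By Lemma 2.2 this is a covering family with $D_1=D_2=2$, so $\vartheta=1$. We claim that *if $m_k\le k/10$ for all large $k$, then almost surely some $Q_k$ is empty.* We ignore the null event that a test point is a dyadic rational.

Let $\mathcal I_0=\{(-1,1)\}$, and let $\mathcal I_{t+1}$ consist of the images of the members of $\mathcal I_t$ under the two maps $x\mapsto\pm(2+x)/4$. Up to end points, each of the $2^t$ members of $\mathcal I_t$ is the union of two boxes of level $2t+1$. The middle halves of these boxes are the members of $\mathcal I_{t+1}$.

For $t\ge1$, the family $\mathcal I_t$ splits into $2^{t-1}$ pairs $\{I,-I\}$. Under either map, the preimage of $I\cup-I$ consists of four members of $\mathcal I_{t+1}$, and different pairs give disjoint quadruples. A quadruple contains no test point of level $2t+1$ with probability $2^{-4m_{2t+1}}$, independently of the others. Thus, with probability at least

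$$1-\exp\big(-2^{\,t-1-4m_{2t+1}}\big),$$

the set $Q_{2t+1}$ is disjoint from $I\cup-I$ for some $I\in\mathcal I_t$.

Let $I'=f_1(I)\in\mathcal I_{t-1}$. Since $f_1^{-1}(I')=f_2^{-1}(-I')=I\cup-I$, both $I'$ and $-I'$ have disappeared two steps later. Repeating the argument gives $Q_{4t+1}=\emptyset$. The displayed probability tends to $1$ as $t\to\infty$, which proves the claim.

For $m_k=m$, the choice $t=5m$ shows that everything is lost within $20m+1$ steps with probability at least $1-\exp(-2^{m-1})$. So both parts of Theorem 2.8 fail for this family.

## 3. Fixed step sizes

For $h\in(0,1]$ let $N_h(x)=x-hDg(x)^{-1}g(x)$. We consider the maps

$$f_l=(N_{h_l})^{q_l},\qquad h_l\in(0,1],\quad q_l\ge1,\quad l=1,\dots,s. \tag{3.1}$$

Algorithms A and B of DSS have this form with $s=2$.

We identify $\mathbb R^2$ with $\mathbb C$ and let $g$ be a polynomial with $d\ge2$ distinct zeros. After a translation, these lie in a disc $|z|\le R$. Then $N_h$ is a rational map of degree $d$ with a simple pole at $\infty$. The next lemma rests on Laguerre's classical representation of $g/g'$; for related estimates see Hubbard *et al.* (2001).

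**LEMMA 3.1** Every point of $\mathbb C\cup\{\infty\}$ has at least $d-1$ preimages under $N_h$, counted with multiplicity, in the disc $|z|\le\sqrt2R$. Moreover, $|z|\le2|N_h(z)|+R$ for all $z$.

*Proof.* For $|z|>R$ the image of the disc $|v|\le R$ under $v\mapsto1/(z-v)$ is convex. Averaging over the zeros of $g$ gives $g'(z)/g(z)=\deg g/(z-\zeta(z))$, where $\zeta$ is holomorphic and $|\zeta|\le R$. Hence

$$N_h(z)=(1-\lambda)z+\lambda\zeta(z),\qquad\lambda=h/\deg g\le1/2.$$

This proves the second statement, which is trivial for $|z|\le R$.

The function $\psi(w)=\zeta(R/w)/R$ extends holomorphically to the unit disc and is bounded by $1$. By the Schwarz–Pick lemma, $|\psi'(w)|\le2$ for $|w|\le1/\sqrt2$. For distinct $z,z'$ of modulus greater than $\sqrt2R$ it follows that

$$|\zeta(z)-\zeta(z')|\le\frac{2R^2|z-z'|}{|zz'|}<|z-z'|.$$

Thus $N_h$ is injective on $\{|z|>\sqrt2R\}\cup\{\infty\}$. This set therefore contains at most one preimage of any point, and that preimage is simple. □

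**THEOREM 3.2** Let $g$ be as above and let $Q$ contain the disc $|z|\le\sqrt2R$. Then the maps (3.1) form a covering family with $D_l=(d-1)d^{\,q_l-1}$. In particular, the exact algorithm never removes a box. If

$$\sum_{l=1}^sd^{\,1-q_l}<d-1,$$

as is the case whenever $d\ge s+2$, then both conclusions of Theorem 2.8 hold.

*Proof.* A point $x$ has $d^{\,q_l-1}$ preimages under $N_{h_l}^{q_l-1}$, counted with multiplicity. By Lemma 3.1 it has at least $D_l$ preimages under $f_l$ in $Q$. Let $Y_l(x)$ list $D_l$ of them, none more often than its multiplicity.

Let $V_t$ be the set of finite critical values of all $f_\omega$ with words of length at most $t$. The number of words and the degrees grow at most exponentially, so $|V_t|\le L^t$ for large $L$.

*Condition* (H1). The compact set $X_l=Q\cap f_l^{-1}(Q)$ contains no pole of $f_l$. So $f_l'$ is bounded on a neighbourhood of $X_l$, and (H1) follows.

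*Condition* (H2). If an entry of $Y_l(x)$ is repeated, then $x\in V_1$ and there is nothing to prove. Let $y\ne y'$ be two entries.

Each $p\in X_l$ has a neighbourhood on which either $f_l$ is injective, or $f_l=f_l(p)+\varphi^\nu$ with $\nu\ge2$, where $\varphi$ is a bi-Lipschitz conformal coordinate and $|\varphi|\le1$. Take a finite subcover. If $|y-y'|$ is at least its Lebesgue number, (H2) holds for large $L$.

Otherwise $y$ and $y'$ lie in a common neighbourhood, necessarily of the second kind. Then $\varphi(y')/\varphi(y)$ is a $\nu$th root of unity different from $1$. Since $f_l(p)\in V_1$,

$$\Delta_1(x)\le|\varphi(y)|^\nu\le|\varphi(y)|^2\le\text{const}\cdot|y-y'|^2 .$$

*Condition* (H3). Let $M$ be twice a constant for which (H1) holds; Lemma 2.3 uses only this condition. Write $\Delta=\Delta_t(x)$, and let $C_1,C_2,\dots$ denote constants independent of $t$, $x$ and $\delta$. If $4M^t\delta>\Delta$, then all of $Q$ is covered by $(C_1^t/\Delta)^2$ discs of radius $\delta$.

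Otherwise Lemma 2.3, with $z=x_t$, shows that the end point of a chain with word $\omega$ satisfies

$$|f_\omega(x_t)-x|\le2M^t\delta\le\Delta/2.$$

The open disc of radius $\Delta$ about $x$ contains no critical value of $f_\omega$, so all inverse branches of $f_\omega$ are holomorphic there. By Lemma 3.1 they are bounded by $C_2^t$. By Cauchy's estimate their derivatives are bounded by $2C_2^t/\Delta$ on the concentric disc of radius $\Delta/2$.

Hence $x_t$ lies within $C_3^t\delta/\Delta$ of a point of $f_\omega^{-1}(x)$. Over all words there are at most $C_4^t$ such points. The end points are therefore covered by $(C_5^t/\Delta)^2$ discs of radius $\delta$. Increasing $L$ completes the proof. □

By Lemma 3.1, $Q$ contains a pole of each $f_l$. So Proposition 2.10 applies as well. Under the hypotheses of the last part of Theorem 3.2, the number of steps needed to discard a small fixed fraction of $Q$ is therefore $e^{\Theta(m)}$ with high probability.

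**EXAMPLES 3.3**

(a) In complex notation, Example 3.1(b) of DSS is

$$g(z)=z^3-z+1/\sqrt2,\qquad Q=[-5,5]^2. \tag{3.2}$$

Here $d=3$ and we may take $R=2$. The parameters proposed there for Algorithms A and B are $(h_1,q_1)=(1,1)$ and $(h_2,q_2)=(0.1,10)$. They give $\vartheta=\frac12(1+3^{-9})<1$, so (1.1) holds for both algorithms.

(b) The phenomenon does not depend on a complex structure. Let

$$g(x)=(\sin x_1,\dots,\sin x_n),\qquad Q=[-5,5]^n.$$

In each coordinate $N_h$ acts by $\xi\mapsto\xi-h\tan\xi$. This function maps each of the three intervals $I_j=(j\pi-\pi/2,\,j\pi+\pi/2)$, $j=-1,0,1$, onto $\mathbb R$. At a critical point $j\pi+\theta\in I_j$ we have $h=\cos^2\theta$, so the critical value $j\pi+\theta-\sin\theta\cos\theta$ lies in $I_j$.

Every real number is therefore a regular value on at least two of the three intervals. Thus every $x\in Q$ has at least $2^n$ regular preimages under $N_h$, and hence under each of its iterates. By Lemma 2.2, Theorem 2.8 applies to every family (3.1) with $s<2^n$. By the observation following that lemma, it still applies after a sufficiently $C^2$-small perturbation of $g$ on $Q$.

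## 4. The adaptive algorithm

The adaptive algorithm in Section 5 of DSS determines an Armijo step size at the test point. It then performs several Newton steps, all with this step size. We use the standard halving form of the rule.

Fix $\alpha\in(0,1/2)$. For a complex polynomial $g$ and $g'(z)\ne0$, let $h(z)$ be the largest $h\in\{1,\frac12,\frac14,\dots\}$ such that

$$|g(N_h(z))|^2\le(1-2\alpha h)|g(z)|^2. \tag{4.1}$$

The algorithm is that of Section 2.1 with the single map

$$F(z)=(N_{h(z)})^{q(h(z))}(z).$$

Of the positive integers $q(h)$ we require only that $q(h)\ge2$ for all small $h$. This holds for the choice (5.2) in DSS.

**THEOREM 4.1** Suppose that $g'$ has simple zeros $p,p'\in\operatorname{int}Q$ with

$$0<|g(p')|<|g(p)|<|g(p+2^i(p'-p))|\quad\text{for all }i\ge1. \tag{4.2}$$

Then every $x\in\mathbb C$ has infinitely many regular preimages under $F$ in every neighbourhood of $p$, and both conclusions of Theorem 2.8 hold for $F$.

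The hypothesis is satisfied by every cubic with simple zeros whose two critical points lie in $\operatorname{int}Q$ and have critical values of different moduli. In particular, it is satisfied by (3.2).

*Proof.* Choose small disjoint closed discs $U,U'\subset\operatorname{int}Q$ about $p,p'$ which contain no zero of $g$ and no further zero of $g'$. We can arrange that, for some $\kappa<1$ and all $y\in U$, $w\in U'$ and $i\ge1$,

$$|g(w)|\le\kappa|g(y)|,\qquad|g(y+2^i(w-y))|>|g(y)|. \tag{4.3}$$

For large $i$ this follows from the growth of $g$. The remaining finitely many conditions follow from (4.2) by continuity.

In $U\cup U'$ the equation $N_h(z)=w$ is equivalent to

$$(z-w)g'(z)-hg(z)=0,$$

and simple solutions are those with $N_h'(z)\ne0$. By Rouché's theorem, if $h$ is small enough, then every $w\in U'$ has a simple preimage in $U$ and every $w\in U$ has a simple preimage in $U'$.

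Now fix $x\in\mathbb C$. The nonconstant rational function $(z-x)g'(z)/g(z)$ vanishes at $p$ and $p'$ and has finitely many critical values. Every sufficiently small $h>0$ is therefore a regular value of this function and is attained in both discs. So $x$ has a simple preimage under $N_h$ in $U$ and another in $U'$.

Let $h$ be a sufficiently small power of $1/2$, so that in addition $\kappa^2<1-2\alpha h$ and $q=q(h)\ge2$. We construct a backward orbit $x=x_0,x_1,\dots,x_q$ of simple preimages under $N_h$ in which $x_1,\dots,x_q$ alternate between the two discs. Choosing the disc of $x_1$ according to the parity of $q$, we obtain $y:=x_q\in U$ and $w:=x_{q-1}\in U'$.

We have $N_{2^ih}(y)=y+2^i(w-y)$. By (4.3), the test (4.1) at $y$ holds strictly for $h$ and fails strictly for each of the finitely many larger step sizes. Hence $F=N_h^q$ near $y$, and $y$ is a regular preimage of $x$. Different values of $h$ give different points, since $h(y)=h$. Lemma 2.2 now applies with $s=1$ and $D_1=2$, so $\vartheta=1/2$.

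Finally, (4.2) is invariant under affine changes of the variable and under multiplication of $g$ by a nonzero constant. A cubic as in the statement can thus be brought to the form $z^3-3z+v$ with $\operatorname{Re}v>0$ and $v\ne2$. Take $p=-1$ and $p'=1$. Then (4.2) reads $0<|v-2|<|v+2|<|v+\xi_i|$ with real numbers $\xi_i\ge18$, and this is true. The critical values of (3.2) are $1/\sqrt2\pm2/(3\sqrt3)$, which are positive and distinct. □

**REMARK 4.2** The proof exploits the fact that only the first of the $q$ Newton steps is tested for descent. If the Armijo step size is recomputed before every step, the resulting map strictly decreases $|g|$ away from the zeros. A point where $|g|$ is maximal on $Q$ then has no preimage in $Q$. This modified map is not a covering family, and our lower bound does not apply to it.

## 5. Comparison with random initial points

DSS compare their method experimentally with a local solver started at random points. For their example (3.2) we can compare the two approaches rigorously as the admissible probability of failure tends to zero.

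**COROLLARY 5.1** Apply to (3.2) Algorithm A or B with the parameters of Example 3.3(a), or the adaptive algorithm of Section 4, using $m$ random test points per box. There are $c',\epsilon_0>0$ with the following property. If the probability of losing a zero is at most $\epsilon\le\epsilon_0$, then with probability at least $1/2$ some collection $\mathcal B_k$ contains at least $2^{\epsilon^{-c'}}$ boxes.

*Proof.* The first bisection divides $Q$ into a left half, which contains the real zero, and a right half, which contains the other two zeros in its interior. Points close to the latter zeros are mapped into the right half.

The left half contains an open set which is mapped out of $Q$. For Algorithms A and B this holds because $-1/\sqrt3$ is a pole. For the adaptive algorithm it follows from Theorem 4.1 with $p=-1/\sqrt3$ and $x\notin Q$.

So there is a $\lambda\in(0,1)$ such that each of the $2m$ test points of the first step misses the left half with probability at least $\lambda$. The real zero is then lost with probability at least $\lambda^{2m}$. This forces

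$$m\ge\frac{\log(1/\epsilon)}{2\log(1/\lambda)},$$

and the claim follows from (1.1) at depth $\lfloor e^{cm}\rfloor$. □

By contrast, each of the three zeros has a disc in $Q$ on which Newton's method converges quadratically. Hence $O(\log(1/\epsilon))$ random initial points find all of them with probability at least $1-\epsilon$.

**REMARKS 5.2**

(a) Our constants depend on $g$, $Q$ and the step size rule, and we have not estimated them. The results are asymptotic in $m$ and do not conflict with the successful experiments of DSS, which use at most twelve test points per box. Corollary 5.1 concerns a single run and says nothing about repeating the algorithm with a small $m$.

(b) Proposition 2.10 bounds the time for which almost all of $Q$ is retained. We do not prove an upper bound on the largest number of boxes.

(c) The condition $\vartheta<1$ is optimal among covering families by Example 2.11. We do not know whether the restriction on $s$ is needed for the Newton maps in Theorem 3.2.
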